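\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\IND}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Infinite trees in subtractive random forests\\ with two choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the recommendation model of Calvillo, Devroye, and Lugosi, a user repeatedly picks the better of two topics, each copied from the past after a random delay $Z$. We ask how many topics can be picked infinitely often. For delays that are aperiodic and spread out, a local regularity condition met by all Pareto laws, the critical condition is a logarithmic moment. If $\E\log Z<\infty$, then almost surely at most one topic is picked infinitely often, whatever the user's strict ranking. For every $\gamma\in(0,1)$, on the other hand, some delay in this class has $\E(\log Z)^\gamma<\infty$ and makes a user who prefers recent topics return forever to infinitely many of them.
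\end{abstract}

\section{Introduction}

A recommendation system that draws on a user's history tends to repeat itself. One would like to know whether it can sustain several lasting interests, or whether one topic must push out the others.

Subtractive random forests are a simple setting for this question. In the model of Broutin, Devroye, Lugosi, and Oliveira \cite{surf}, each recommendation is a copy of an earlier one. The times at which a given topic appears form a tree, and a lasting interest is an infinite tree. Calvillo, Devroye, and Lugosi \cite{two} let the user keep the better of two such copies, and study whether the selected topics become good in the long run. Their model also defines a forest, and this paper counts its infinite trees.

A better topic wins every direct comparison with a worse one, so one might expect that two topics cannot both survive. We prove this for aperiodic delays with a finite logarithmic moment, under a local regularity condition. We also show that it can fail, under the same regularity condition, when the tail is slightly heavier.

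\subsection{The two-choice forest}

Let $Z,W,(Z_n)_{n\ge1},(W_n)_{n\ge1}$ be i.i.d.\ with values in $\N=\{1,2,\dots\}$, and write
\[
q_i=\PP(Z=i),\qquad p_i=\PP(Z\ge i),\qquad m_n=\sum_{i=1}^np_i=\E\min(Z,n).
\]
The law of $Z$ is \emph{aperiodic} if its support has greatest common divisor $1$. Each vertex $n\ge1$ sends an edge to each of its two \emph{parents} $n-Z_n$ and $n-W_n$. The vertices $i\le0$ send no edges and are called \emph{leaves}, or topics. Let $T_n$ be the set of vertices that can be reached from $n$, including $n$. The set of \emph{descendants} of $A\subset\Z$ is
\[
D(A)=\{n\in\Z:T_n\cap A\ne\emptyset\},
\]
and $D(x)=D(\{x\})$.

The leaves carry distinct preference values $U_i$, smaller values being better. The topic $C_n$ chosen at time $n$ is the better of the topics of its parents, that is, the best leaf in $T_n$. Joining $n$ to a parent whose topic it copies gives a forest. The tree rooted at the leaf $i$ has vertex set
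\[
\Gamma_i=\{n:C_n=i\}=D(i)\setminus D(\{j\le0:U_j<U_i\}).
\]
The three configurations considered in \cite{two} are:
\begin{enumerate}
\item[(i)] $U_0<U_{-1}<U_{-2}<\cdots$;
\item[(ii)] $U_0>U_{-1}>U_{-2}>\cdots$;
\item[(iii)] the $U_i$ are i.i.d.\ uniform on $[0,1]$, independent of the delays.
\end{enumerate}
As in \cite{two}, the tail is \emph{light} if $\E Z<\infty$, \emph{heavy} if $\E\min(Z,W)=\sum_np_n^2=\infty$, and \emph{moderate} otherwise.

\subsection{Related work}

With one choice and delays of full support, there is exactly one infinite tree if $\E Z<\infty$, and none otherwise \cite[Theorem 3]{surf}. Related one-parent models were studied by Hammond and Sheffield \cite{hs} and by Blath, Gonz\'alez Casanova, Kurt, and Span\`o \cite{bgks}.

The results of \cite{two} concern the number of leaves in $T_n$ and the positions of the extreme ones. For light and moderate tails with $q_1>0$, a block argument from \cite{surf}, applied to the shortest edges as in \cite{two}, readily settles our question (see Remark \ref{rem:easy}). That argument produces a vertex from which all later vertices descend. No such vertex exists when the tail is heavy, and this is the case that concerns us.

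The graph may also be read as a two-parent pedigree with overlapping generations. For a finite population with separate generations, Chang \cite{chang} determined how long it takes until each founder is an ancestor of everybody or of nobody; see also Derrida, Manrubia, and Zanette \cite{dmz}. Definition \ref{def:excl} is a version of this ``identical ancestors'' property. It is also an oriented analogue of the uniqueness of the infinite cluster, which in unoriented long-range percolation needs no tail condition (Gandolfi, Keane, and Newman \cite{gkn}).

We borrow several standard ideas. Weighting a vertex by its expected number of future children is Fisher's reproductive value. Section \ref{sec:spine} uses a change of measure along a spine, in the manner of Lyons, Pemantle, and Peres \cite{lpp}. Section \ref{sec:dense} uses an induction over scales, as is common in one-dimensional long-range percolation \cite{ns,msv}, and its marked edges play the part of the ghost field of Aizenman and Barsky \cite{ab}.

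\subsection{Results}

The following property does not refer to the preferences.

\begin{definition}\label{def:excl}
A vertex $x$ is \emph{persistent} if $D(x)$ is infinite. The law of $Z$ is \emph{exclusive} if, almost surely, $D(x)\setminus D(y)$ is finite for all persistent vertices $x$ and $y$.
\end{definition}

\begin{proposition}\label{prop:trees}
Let the law of $Z$ be exclusive. Almost surely, for every assignment of distinct preference values, at most one tree is infinite. In configuration (i), almost surely exactly one tree is infinite. In configurations (ii) and (iii), almost surely exactly one tree is infinite if $\E Z<\infty$, and none is if $\E Z=\infty$.
\end{proposition}

\subsubsection*{Exclusion}

The first result needs no regularity. It covers all aperiodic laws with light or moderate tails, since $\sum_np_n^2<\infty$ implies $m_n=o(\sqrt n)$. It also covers laws whose tail is as heavy as one likes along a sparse sequence of scales.

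\begin{theorem}\label{thm:spine}
If the law of $Z$ is aperiodic and $\liminf_{n\to\infty}m_n/\sqrt n=0$, then it is exclusive.
\end{theorem}

To go further, we rule out delays that concentrate on very sparse sets.

\begin{definition}
The law of $Z$ is \emph{spread out} if there are a constant $B\ge1$ and a coupling of $Z$ with an integer random variable $S\ge Z$, called its \emph{scale}, such that $\PP(Z=i\mid S)\le B/S$ for all $i$.
\end{definition}

\begin{remark}
\textsc{Pareto tails.} Suppose that $q_n=\omega_nu_n$ for $n\ge n_0$, where $(u_n)$ is non-increasing and $(\omega_n)$ is bounded away from $0$ and $\infty$. Then the law is spread out: take $S=Z$ if $Z<n_0$, and $\PP(Z=i,S=\ell)=\omega_i(u_\ell-u_{\ell+1})$ for $n_0\le i\le\ell$. Thus the next theorem applies whenever $q_n=\Theta(n^{-1-\alpha})$ with $\alpha>0$, or $q_n=\Theta(n^{-1}(\log n)^{-\beta})$ with $\beta>2$.
\end{remark}

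\begin{theorem}\label{thm:main}
Let the law of $Z$ be aperiodic and spread out. If $p_n=o(1/\log n)$, and in particular if $\E\log Z<\infty$, then it is exclusive.
\end{theorem}

\subsubsection*{Coexistence}

The logarithm in Theorem \ref{thm:main} cannot be replaced by any smaller power of it.

\begin{theorem}\label{thm:coex}
For every $\gamma\in(0,1)$ there is an aperiodic, spread-out law with $\E(\log Z)^\gamma<\infty$ such that, in configuration (i), infinitely many trees are infinite almost surely.
\end{theorem}

Informally, the logarithm arises as follows. When delays of order $a$ dominate, an inferior topic can be chosen about $a$ times before a better one takes over. The better topic then holds on for a time roughly exponential in $a$. To return unopposed, the inferior topic needs a delay longer than this, and it has about $a$ chances of getting one. So coexistence calls for $\PP(Z>e^a)$ to be at least of order $1/a$.

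\subsection{Summary}

The table gives the almost sure number of infinite trees for aperiodic delays.

\begin{center}
\begin{tabular}{|l||c|c|}
\hline
& configuration (i) & (ii) and (iii)\\
\hline\hline
$\E Z<\infty$ & $1$ & $1$\\
\hline
$\E Z=\infty$, $\liminf m_n/\sqrt n=0$ & $1$ & $0$\\
\hline
$\E Z=\infty$, spread out, $\E\log Z<\infty$ & $1$ & $0$\\
\hline
the laws of Theorem \ref{thm:coex} & $\infty$ & not treated\\
\hline
\end{tabular}
\end{center}

Section \ref{sec:persist} collects general facts on persistent vertices and proves Proposition \ref{prop:trees}. Theorems \ref{thm:spine}, \ref{thm:main}, and \ref{thm:coex} are proved in Sections \ref{sec:spine}, \ref{sec:dense}, and \ref{sec:coex}. Throughout, $\F_t$ is generated by the edges leaving $1,\dots,t$, and intervals are intervals of integers.

\section{Persistent vertices}\label{sec:persist}

We first show that, for every delay law, the vertex $0$ is persistent with probability at least $1/2$. For later use, we work in the graph $G_\theta$ in which all $Z$-edges are kept and each $W$-edge is kept independently with probability $\theta\in(0,1]$. Our model is $G_1$.

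Let $\xi_t=\IND_{t\in D(0)}$ and $f_t=\sum_{i=0}^{t-1}\xi_iq_{t-i}$. Given the past, $\xi_t=1$ with probability $\varphi_t=f_t+\theta f_t(1-f_t)$. Put $w_0=1$ and, with $0/0=0$,
\[
c_t=\sum_{i=0}^{t-1}w_iq_{t-i},\qquad w_t=\frac{\xi_tc_t}{\varphi_t},\qquad M_t=\sum_{i=0}^tw_ip_{t+1-i}.
\]

\begin{lemma}\label{lem:mart}
For every law of $Z$, $(M_t)$ is a martingale with mean $1$ and $\E M_t^2\le1+1/\theta$. Its limit satisfies
\[
\PP(0\text{ is persistent in }G_\theta)\ge\PP(M_\infty>0)\ge\frac{\theta}{1+\theta}.
\]
\end{lemma}

\begin{proof}
The increment $M_t-M_{t-1}=w_t-c_t$ has conditional mean zero and conditional variance
\[
c_t^2\,\frac{1-\varphi_t}{\varphi_t}\le c_t^2\,\frac{1-f_t}{\varphi_t}.
\]
Let $Q_t=\sum_{i=0}^tw_i^2p_{t+1-i}$. Since $w_i=0$ unless $\xi_i=1$, the Cauchy--Schwarz inequality gives $c_t^2\le f_t\sum_{i<t}w_i^2q_{t-i}$. So the conditional mean of $Q_t-Q_{t-1}$ is at most
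\[
\frac{c_t^2}{\varphi_t}-\frac{c_t^2}{f_t}=-\theta c_t^2\,\frac{1-f_t}{\varphi_t}.
\]
Hence $M_t^2+Q_t/\theta$ is a supermartingale, and $\E M_t^2\le1+1/\theta$. It follows that $\E M_\infty=1$ and $\PP(M_\infty>0)\ge1/\E M_\infty^2\ge\theta/(1+\theta)$. Finally, $M_t\to0$ if $D(0)$ is finite.
\end{proof}

For an event $A$ determined by $(Z_t,W_t)_{t\ge1}$, let $A_x$ be the same event for the shifted sequence $(Z_{x+t},W_{x+t})_{t\ge1}$.

\begin{lemma}\label{lem:levy}
Let $\PP(A)>0$, and let $\mathcal X\subset\N$ be a random set with $\{x\in\mathcal X\}\in\F_x$ for all $x$. Almost surely, if $\mathcal X$ is infinite, then $A_x$ occurs for some $x\in\mathcal X$.
\end{lemma}

\begin{proof}
Let $E$ be the event that $A_x$ occurs for some $x\in\mathcal X$. Then $\PP(E\mid\F_x)\ge\PP(A)\IND_{x\in\mathcal X}$, and the left-hand side tends to $\IND_E$ by L\'evy's zero-one law.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trees}]
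If a leaf $i$ is persistent and $U_i<U_j$, then $\Gamma_j\subset D(j)\setminus D(i)$ is finite. So only the best persistent leaf, if there is one, can have an infinite tree.

By Lemmas \ref{lem:mart} and \ref{lem:levy}, some vertex is persistent, and hence so is some leaf. If $\E Z<\infty$, only finitely many edges end at leaves, by the Borel--Cantelli lemma. In this case, and also in configuration (i), there is a best persistent leaf, and the better leaves together have finitely many positive descendants. Its tree is therefore infinite.

Now let $\E Z=\infty$ in configuration (ii) or (iii). Fix a leaf $j$ and let $A$ be the set of better leaves. Almost surely $\sum_{i\in A}p_{1-i}=\infty$. Given the preferences, the second Borel--Cantelli lemma shows that $\{n\ge1:n-Z_n\in A\}$ is infinite. By Lemma \ref{lem:levy}, this set contains a persistent vertex. So some leaf in $A$ is persistent, and $\Gamma_j$ is finite.
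\end{proof}

Let $D_x(\cdot)$ denote descendants in the graph in which all edges leaving $1,\dots,x$ are erased. For every leaf $b$,
\begin{equation}\label{eq:restart}
D(b)\cap(x,\infty)\subset\bigcup_{v\in D(b),\,v\le x}D_x(v),
\end{equation}
and the union has finitely many terms.

\begin{lemma}\label{lem:reduce}
Suppose that, with positive probability, $D(b)\setminus D(0)$ is finite for all $b<0$. Then the law of $Z$ is exclusive.
\end{lemma}

\begin{proof}
Call this event $A$. By Lemma \ref{lem:levy}, almost surely every persistent vertex $y$ has a descendant $x\ge1$ for which $A_x$ occurs. By \eqref{eq:restart}, $D(b)\setminus D(x)$ is then finite for every leaf $b$, and so is its subset $D(b)\setminus D(y)$. It remains to note that the descendant set of any vertex is contained in that of some leaf.
\end{proof}

\begin{remark}\label{rem:easy}
We have $\PP(\N\subset D(0))=\prod_{n\ge2}(1-p_n^2)$. This is positive for light and moderate tails with $q_1>0$, and Lemma \ref{lem:reduce} then applies at once.
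\end{remark}

We will show that a random set $K$ is finite by finding a time that no edge into $K$ is likely to cross. Put
\[
N(n)=\E\,|K\cap(-\infty,n]|,\qquad Y_s=2\sum_{t\le s}\PP(t\in K)\,p_{s+1-t}.
\]
If $K\cap(-\infty,s]$ is independent of $(Z_t,W_t)_{t>s}$, then $Y_s$ is the expected number of edges from $(s,\infty)$ to $K\cap(-\infty,s]$. Averaging over $s$ gives, for even $n$,
\begin{equation}\label{eq:average}
\min_{n/2<s\le n}Y_s\le\frac{4N(n)m_n}{n}.
\end{equation}

\section{Uniqueness of the infinite tree}

\subsection{Small truncated means}\label{sec:spine}

The idea is to plant an infinite line of descendants of $0$. The descendant sets along this line are nested and, up to translation, have the same law, so they cannot differ by much. The martingale of Lemma \ref{lem:mart}, with $\theta=1$, carries this conclusion back to the original graph.

\begin{proof}[Proof of Theorem \ref{thm:spine}]
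Let $0=s_0<s_1<\cdots$ be a renewal sequence with increments distributed as $Z$, independent of the graph. We call it the spine. For each $i\ge1$, redirect the $Z$-edge of $s_i$ to $s_{i-1}$. Write $\PP^*$ and $\E^*$ for the resulting model. Fix $b<0$ and let $K=D(b)\setminus D(0)$.

Let $F(n)=\E^*|D(0)\cap[0,n]|$, so that $F(n)=0$ for $n<0$ and $0\le F(n)-F(n-1)\le1$. Given $s_r$ and everything up to it, the edges leaving the later vertices form a translated copy of the modified model. Since $D(s_r)\subset D(0)$,
\begin{equation}\label{eq:nested}
\E^*\bigl|(D(0)\setminus D(s_r))\cap[0,n]\bigr|=\E[F(n)-F(n-s_r)]\le\E\min(s_r,n+1)\le rm_{n+1}.
\end{equation}
By aperiodicity, there is $z>|b|$ such that both $z$ and $z+b$ are sums of elements of the support. The $W$-edges are unchanged, so for a suitable $r$ the event $E=\{s_r=z,\ z+b\in D(0)\}$ has positive probability. On $E$, the set $D_z(z+b)\setminus D_z(z)$ lies in $D(0)\setminus D(s_r)$, and given $E$ it is distributed as $z+K$. Thus \eqref{eq:nested} yields
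\[
\E^*|K\cap(-\infty,n]|\le\frac{rm_{n+z+1}}{\PP^*(E)}=O(m_n).
\]
If $K$ is infinite, its first element after $s\ge0$ has a parent in $K\cap(-\infty,s]$. This element is not on the spine, so it uses its original delays, which are independent of $K\cap(-\infty,s]$. Applying \eqref{eq:average} under $\PP^*$, we get $\PP^*(|K|=\infty)=O(m_n^2/n)$ along even $n$. By hypothesis, $\PP^*(|K|=\infty)=0$.

We now compare $\PP^*$ with $\PP$. Let $\xi'_t=\IND_{t\in D(\{b,0\})}$. The process $(\xi_t,\xi'_t)_{t\ge1}$ determines $K$. Given the spine, its transition probabilities are the same as under $\PP$, except at the times of the spine. There it takes the value $(1,1)$ with probability $1$ instead of $\varphi_t>0$. So, if the spine meets $[1,n]$ in $\{s_1,\dots,s_k\}$, the likelihood ratio up to time $n$ is $\prod_{i\le k}\xi_{s_i}/\varphi_{s_i}$. Averaging over the spine, the ratio becomes
\[
\sum_{k\ge0}\ \sum_{0<s_1<\dots<s_k\le n}p_{n+1-s_k}\prod_{i=1}^k\frac{q_{s_i-s_{i-1}}\xi_{s_i}}{\varphi_{s_i}}=\sum_{t=0}^nw_tp_{n+1-t}=M_n.
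\]
Since $M_n\to M_\infty$ in $L^1$, the law of the whole process under $\PP^*$ has density $M_\infty$ with respect to its law under $\PP$. Hence $\E[M_\infty\IND_{|K|=\infty}]=0$. This holds for every $b<0$, and $\PP(M_\infty>0)\ge1/2$, so Lemma \ref{lem:reduce} applies.
\end{proof}

\subsection{Large truncated means}\label{sec:dense}

We now assume the hypotheses of Theorem \ref{thm:main}. In view of Theorem \ref{thm:spine}, we may suppose that $m_n\ge c\sqrt n$ for some $c>0$ and all $n$. We show that the descendants of a long initial block stay dense, and that no other line of descent can avoid them forever.

Let $t_j=2^{2^j}$. The tail assumption gives $m_{t_j}/t_j=o(2^{-j})$. Choose non-decreasing integers $h_j\le5^j$ with $h_j/4^j\to\infty$, and put $\lambda_j=m_{h_j}/h_j\ge c/\sqrt{h_j}$. If $h_j/4^j$ grows slowly enough, then
\begin{equation}\label{eq:scales}
\frac{m_{h_j}}{\log t_{j+1}}\to\infty,\qquad\frac{m_{t_j}}{t_j}=o(\lambda_j),\qquad\lambda_j\to0.
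\end{equation}
Let $k_j\le h_j$ be the least $k$ with $m_k\ge m_{h_j}/100$, and let $\eta=1/(800B^2)$. We attach a scale to every edge, independently, and include the scales in the filtration. Since $\PP(Z\ge S/(2B)\mid S)\ge1/2$,
\begin{equation}\label{eq:scale}
\E\min(S,n)\le4Bm_n.
\end{equation}

Fix a large $J$ and let $I=[1,t_J]$. A \emph{hole} is a positive vertex outside $D(I)$. Let $\zeta_t$ be the indicator that $t$ is a hole, so that $\zeta_t=0$ for $t\le t_J$. Given $\F_{t-1}$, an edge leaving $t$ ends outside $D(I)$ with probability
\[
g_t=p_t+\sum_{i\ge1}q_i\zeta_{t-i},
\]
and $t$ is a hole with probability at most $g_t^2$.

Let $\tau$ be the first time $t>t_J$ at which $(t-k_j,t]$ contains more than $\eta k_j$ holes, where $j$ is defined by $t_j<t\le t_{j+1}$. Covering an interval by such windows from right to left, and using that $(k_j)$ is non-decreasing, we see that for $j\ge J$,
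\begin{equation}\label{eq:window}
\sum_{t-\ell<i\le t}\zeta_i\le2\eta\ell\qquad\text{if }\ell\ge k_j,\ t\le t_{j+1},\ t<\tau.
\end{equation}

\begin{lemma}\label{lem:dense}
If $J$ is large enough, then $\PP(\tau=\infty)\ge1/2$.
\end{lemma}

\begin{proof}
Fix $j\ge J$ and drop the index from $h_j,k_j,\lambda_j$. Let
\[
\psi_i=p_i\Bigl(1-\frac{i-1}h\Bigr)_+,\qquad\Psi(n)=\sum_{i=1}^n\psi_i,\qquad\tilde q_i=\psi_i-\psi_{i+1}.
\]
By Chebyshev's sum inequality, $m_n/2\le\Psi(n)\le m_n$ for $n\le h$. The $\tilde q_i$ form a probability distribution on $[1,h]$, where $\tilde q_i=q_i(1-i/h)+p_i/h$. Define
\[
H_t=\sum_{i\ge1}\psi_i\zeta_{t+1-i},\qquad\tilde g_t=\sum_{i\ge1}\tilde q_i\zeta_{t-i}.
\]
Then $H_t-H_{t-1}=\zeta_t-\tilde g_t$. Since $\tilde q_i\ge\psi_i/h$,
\begin{equation}\label{eq:gtilde}
\tilde g_t\ge\frac{H_{t-1}}h,\qquad1-\tilde g_t\ge\frac{\Psi(h)-H_{t-1}}h.
\end{equation}

\emph{The drift of $H$.} Suppose that $t_j/2<t\le\min(\tau,t_{j+1})$, an event in $\F_{t-1}$. The sequence $\min(\psi_i,\psi_k)$ is a non-negative combination of indicators of intervals $[1,\ell]$ with $\ell\ge k$. So \eqref{eq:window} gives $H_{t-1}\le m_{k-1}+2\eta m_h\le m_h/4$, and hence $1-\tilde g_t\ge\lambda/4$. Next, splitting according to whether $S<k$ and using \eqref{eq:window},
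\begin{align*}
g_t-\tilde g_t&\le p_t+\frac1h\E[\min(Z,h)\zeta_{t-Z}]\\
&\le\frac{2m_{t_j}}{t_j}+\frac{m_{k-1}}h+\frac{2B\eta}h\E\min(S,h)\le\frac\lambda{32},
\end{align*}
where the last step uses \eqref{eq:scales} and \eqref{eq:scale}.

Let $\delta=\eta^2/1200$ and suppose also that $H_{t-1}\ge\delta m_h$. By \eqref{eq:gtilde}, the quantity $v=\tilde g_t(1-\tilde g_t)$ is at least $\delta\lambda/2$. As $\lambda$ is small,
\[
g_t^2\le\tilde g_t^2+\frac{\lambda\tilde g_t}{16}+\frac{\lambda^2}{1024}\le\tilde g_t^2+\frac v2=\tilde g_t-\frac v2.
\]
A Bernoulli variable $\zeta$ with mean $\tilde g_t-v/2$ has $\E(\zeta-\tilde g_t)^2\le3v/2$. By monotonicity and the bound $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:drift}
\E\bigl[e^{(H_t-H_{t-1})/6}\mid\F_{t-1}\bigr]\le1-\frac v{12}+\frac v{24}\le e^{-1/h},
\end{equation}
since $\delta m_h\ge48$ for large $J$. Thus, for each fixed $s\ge t_j/2$, the process
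\[
\exp\Bigl(\frac{H_t-H_s}6+\frac{t-s}h\Bigr),\qquad t\ge s,
\]
stopped as soon as $t\ge\min(\tau,t_{j+1})$ or $H_t<\delta m_h$, is a supermartingale.

\emph{The time $\tau$.} Suppose that $t_j<\tau\le t_{j+1}$, so that $(\tau-k,\tau]$ contains $r>\eta k$ holes. By concavity of $\Psi$,
\[
\sum_{\tau-k<u\le\tau}H_u\ge\sum_{i=1}^r\Psi(i)\ge\frac{r^2}{2k}\Psi(k)\ge3\delta km_h.
\]
So $H_u\ge3\delta m_h$ for some $u\in(\tau-k,\tau]$. Let $s\ge t_j/2$ be minimal such that $H\ge\delta m_h$ throughout $[s,u]$. If $s>t_j/2$, then $H_s\le\delta m_h+1$. If $s=t_j/2$, then $(u-s)/h\ge m_h$ because $k\le h\le5^j$, while $H_s\le m_h$. In both cases the supermartingale started at $s$ reaches $e^{\delta m_h/6}$. The maximal inequality and a union bound over $s$ give
\[
\PP(t_j<\tau\le t_{j+1})\le t_{j+1}e^{-\delta m_h/6}.
\]
By \eqref{eq:scales}, the sum over $j\ge J$ is at most $1/2$ for large $J$.
\end{proof}

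\begin{lemma}\label{lem:die}
For every leaf $b$, the set $D(b)\setminus D(I)$ is almost surely finite on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}
Let $K=\{t\in D(b)\setminus D(I):t<\tau\}$. We have $\{t\in K\}\in\F_t$, and every positive element of $K$ has a parent in $K$. So $\PP(|K|=\infty)\le Y_s$ for all $s\ge0$. We claim that
\begin{equation}\label{eq:slow}
N(t_{j+1})\le(1+o(1))N(t_j).
\end{equation}
This implies $N(t_j)=e^{o(j)}$. Since $m_{t_j}/t_j=o(2^{-j})$, the lemma then follows from \eqref{eq:average}.

Let $j$ be large, and pick $s\in(t_j/2,t_j]$ with $Y_s\le4N(t_j)m_{t_j}/t_j$. Call an edge \emph{marked} if its scale lies in $[k_j,t_j/2]$, and let $\sigma$ be the probability of this. We have $m_{h_j}\le m_{k_j-1}+h_j\PP(S\ge k_j)$, and $\PP(S>t_j/2)\le8Bm_{t_j}/t_j$ by \eqref{eq:scale}. Hence $\sigma\ge\lambda_j/2$.

If $s<t\le\min(\tau,t_{j+1})$, a marked edge leaving $t$ ends at a positive vertex. By \eqref{eq:window}, given $\F_{t-1}$, it ends outside $D(I)$ with probability at most $2B\eta\le1/2$.

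\emph{Descent along unmarked edges.} Write $t\leadsto x$ if a path of unmarked edges, possibly empty, leads from $t$ to $x$. For $x\in(s,t_{j+1}]$, we show that
\begin{equation}\label{eq:ghost}
\E\bigl[\,|\{t\in K:t\le t_{j+1},\ t\leadsto x\}|\bigm|\F_x\bigr]\le\frac2\sigma.
\end{equation}
Let $\mathcal G$ record which of the edges leaving $(x,\infty)$ are marked, and the lengths of the unmarked ones. It is independent of $\F_x$. Let $\nu_t$ be the number of $v\in(x,t]$ such that $t\leadsto v$ and $v$ has a marked edge. If $t\in K$, then $t<\tau$ and all these marked edges end outside $D(I)$. Exposing the vertices in increasing order gives $\PP(t\in K\mid\F_x,\mathcal G)\le2^{-\nu_t}$ for $t\le t_{j+1}$. So the left-hand side of \eqref{eq:ghost} is at most $\sum_{t\ge x}\E[\IND_{t\leadsto x}2^{-\nu_t}]$.

To bound this sum, give i.i.d.\ edges to all vertices of $\Z$ and, in each term, translate $t$ to $0$. List the vertices $v$ with $0\leadsto v$ as $0=v_0>v_1>\cdots$. The sum becomes
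\[
\sum_{r\ge0}\E\Bigl[\IND_{v_r\text{ exists}}\;2^{-|\{i<r\,:\,v_i\text{ has a marked edge}\}|}\Bigr].
\]
The vertex $v_i$ is determined by the edges of $v_0,\dots,v_{i-1}$, and given these it has a marked edge with probability at least $\sigma$. So the $r$-th term is at most $(1-\sigma/2)^r$, which proves \eqref{eq:ghost}.

\emph{The other edges.} Let $K'=K\cap(s,t_{j+1}]$. Call $x\in K'$ an \emph{entry} if it has an edge to $K\cap(-\infty,s]$ or a marked edge to $K'$. This event is in $\F_x$, and every $t\in K'$ satisfies $t\leadsto x$ for some entry $x$.

The expected number of entries of the first kind is at most $Y_s$. If $x$ is an entry with a marked edge to $v\in K'$, then its other edge ends outside $D(I)$. So the expected number of entries of the second kind is at most
\[
\E\sum_{v\in K'}\ \sum_{v<x\le\min(\tau,t_{j+1})}2\,q^{\mathrm{mark}}_{x-v}\,g_x,\qquad q^{\mathrm{mark}}_i=\PP(Z=i,\ k_j\le S\le t_j/2).
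\]
For $\ell\ge k_j$, \eqref{eq:window} shows that the sum of $g_x$ over $v<x\le\min(v+\ell,\tau,t_{j+1})$ is at most $(p_v+2\eta)\ell\le3\eta\ell$. Conditioning on $S=\ell$ and using $\PP(Z=i\mid S)\le B/S$, we bound the inner sum by $6B\eta\sigma$. Together with \eqref{eq:ghost}, this gives
\[
\E|K'|\le\frac2\sigma\bigl(Y_s+6B\eta\sigma\,\E|K'|\bigr).
\]
As $12B\eta\le1/2$, we obtain
\[
\E|K'|\le\frac{4Y_s}\sigma\le\frac{32m_{t_j}}{t_j\lambda_j}N(t_j)=o(N(t_j)),
\]
which proves \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $A$ be the event that $D(b)\setminus D(I)$ is finite for all leaves $b$. It depends only on the edges leaving $(t_J,\infty)$, and $\PP(A)\ge1/2$ by Lemmas \ref{lem:dense} and \ref{lem:die}. By aperiodicity, there is $r\ge0$ such that every integer in $r+I$ is a sum of elements of the support. The event $\{r+I\subset D(0)\}$ then has positive probability. It lies in $\F_{r+t_J}$, so it is independent of $A_r$. When both events occur, \eqref{eq:restart} with $x=r$ shows that $D(b)\setminus D(0)$ is finite for all leaves $b$. Lemma \ref{lem:reduce} completes the proof.
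\end{proof}

\section{Infinitely many infinite trees}\label{sec:coex}

Fix $\varepsilon\in(0,1/10]$ with $\gamma<1-3\varepsilon$. Let $a_0$ be a large even integer, and define
\[
a_{j+1}=2\lceil\exp(a_j^{1+\varepsilon})\rceil,\qquad\pi_{j+1}=a_j^{2\varepsilon-1},\qquad d_j=a_j^{6a_j}\qquad(j\ge0),
\]
and $\pi_0=1-\sum_{j\ge1}\pi_j$. With probability $\pi_j$, let $Z$ be uniform on $(a_j,2a_j]$. The edge is then said to have \emph{level} $j$. This law is aperiodic, and it is spread out with $S=2a_j$ and $B=2$. For $2a_{j-1}<n\le2a_j$ we have $p_n\le2\pi_j=O((\log n)^{3\varepsilon-1})$. Hence $\E(\log Z)^\gamma<\infty$.

At each level, the competing topics disappear and are later brought back by longer edges. They then multiply at nearly the same exponential rate, and hardly meet until they fill a sizable part of the line. By then the inferior topics have been chosen often enough to be brought back at the next level.

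In what follows $j$ is large, asymptotic notation refers to $j\to\infty$, and
\[
a=a_j,\qquad a'=a_{j-1},\qquad d=d_{j-1},\qquad\pi=\pi_j.
\]
Note that $d=a^{o(1)}$ and $1/\pi\ge(a')^{4/5}$.

\subsection{Clusters of short edges}

An edge is \emph{short} if its level is less than $j$. The \emph{cluster} of $v$ consists of $v$ and the vertices from which a path of short edges leads to $v$. Let $X$ be the size of the cluster of $0$, and put $\mu=\E X$ and $R=2\pi\mu$.

A \emph{barrier} is an interval of $2a'$ positive vertices none of which sends a short edge. No path of short edges can cross a barrier. A given interval of $2a'$ positive vertices is a barrier with probability at least $(a')^{-4a'}$. So an interval of $d$ positive vertices contains no barrier with probability at most $e^{-a'}$. In particular, $\mu\le3d$ and $R\le d$.

\begin{lemma}\label{lem:cluster}
For large $j$:
\begin{enumerate}
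\item[(a)] $\PP(X\ge1/(16\pi^2))\ge1/4$, and hence $R\ge1/(32\pi)$;
\item[(b)] there is $x>0$ such that $y=\PP(X\ge x)$ satisfies $y\ge(a')^{-2}$ and $xy\ge\mu/(3\log a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p\le2\pi$ be the probability that an edge is not short. Build $G_\theta$ from the law of a short edge, with $\theta=(1-p)/(1+p)\ge1/2$. Then let each vertex lose all its outgoing edges, independently, with probability $p^2$. The result is distributed as the graph of short edges. By Lemma \ref{lem:mart}, $0$ is persistent in $G_\theta$ with probability at least $1/3$. Given this, its first $\lfloor1/(4p^2)\rfloor$ positive descendants all keep their edges with probability at least $3/4$, and then $X\ge1/(4p^2)$.

(b) Let $v\ge0$. Every vertex of the cluster of $0$ beyond $v$ is joined to one of the $2a'$ vertices of $(v-2a',v]$ by short edges that all leave $(v,\infty)$. So, given $\F_v$, the expected size of the part of the cluster in $[v,\infty)$ is at most $1+2a'(\mu-1)\le2a'\mu$. Summing over $v$ in the cluster gives $\E X^2\le4a'\mu^2$. Therefore
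\[
\int_{\mu/4}^{16a'\mu}\PP(X\ge x)\,dx\ge\mu-\frac\mu4-\frac{\E X^2}{16a'\mu}\ge\frac\mu2.
\]
Some $x$ in this range has $x\PP(X\ge x)\ge\mu/(2\log(64a'))$, and both claims follow.
\end{proof}

\subsection{Growth of the inferior topics}

Fix an integer $1\le L\le a'$, and let
\[
\Delta=D((-2L,0]),\qquad K=\Delta\setminus D((-L,0]).
\]
In configuration (i), $K$ is the union of the trees rooted in $(-2L,-L]$. All estimates below are uniform in $L$. We follow the process until the time
\[
n^*=\Bigl\lfloor\Bigl(1-\frac\varepsilon2\Bigr)\frac{a\log a}{\log R}\Bigr\rfloor.
\]
Note that $n^*/a\to\infty$ and $n^*\le a\log a\le d_j$. Edges of level above $j$ that leave $[1,n^*]$ end below $-2L$, and thus outside $\Delta$.

\begin{lemma}\label{lem:sparse}
For large $j$, $\PP\bigl(|\Delta\cap(-\infty,n^*]|>a/d^3\bigr)\le a^{-\varepsilon/4}$.
\end{lemma}

\begin{proof}
A path from $[1,n^*]$ to $(-2L,0]$ consists of short edges and at most $n^*/a+1$ edges of level $j$. Cut it at the latter. The pieces involve edges leaving disjoint sets of vertices, and a vertex receives on average at most $2\pi$ edges of level $j$. So the expected number of vertices joined to a given leaf by such a path with $i$ edges of level $j$ is at most $\mu R^i$. Hence
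\[
\E|\Delta\cap(-\infty,n^*]|\le4L\mu R^{n^*/a+1}\le a^{1-\varepsilon/2+o(1)},
\]
and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $j$ be large, and let $x,y$ satisfy $\PP(X\ge x)\ge y\ge(a')^{-2}$. Let $V$ be an interval of length at most $a/2$ with right endpoint $u\ge0$. Let $V'=(u+a,u+a+\ell]\subset[1,n^*]$, where $12d\le\ell\le a/2$, and put
\[
\beta=\frac{\ell\pi y}{8a}\,|K\cap V|.
\]
On the event $|\Delta\cap(-\infty,u+a]|\le a/d^3$,
\[
\PP\bigl(|K\cap V'|<x\beta/2\bigm|\F_{u+a}\bigr)\le e^{-\beta/8}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_{u+a}$. Edges of level $j$ that leave $V'$ end before $u+a$, where $\Delta$ and $K$ are known. Choose in $V'$ at least $\ell/(4d)$ disjoint blocks of length $3d$. For $v$ in the middle third of a block, consider the following conditions:
\begin{enumerate}
\item the $Z$-edge of $v$ ends in $K\cap V$;
\item no other edge of level $j$ leaving the block ends in $\Delta$;
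\item the first and last thirds of the block both contain barriers;
\item the cluster of $v$ has at least $x$ vertices.
\end{enumerate}
All distances between $V'$ and $V$ lie in $(a,2a]$, so the first condition has probability $\pi|K\cap V|/a$. Given it, the others all hold with probability at least $y-6/d^2-2e^{-a'}\ge y/2$. Two vertices of one block cannot both satisfy the conditions. Thus a block contains such a vertex with probability at least $d\pi y|K\cap V|/(2a)$. The last barrier confines the cluster to the block, so these events are independent for different blocks.

If $v$ satisfies the conditions, its cluster lies in $\Delta$. Because of the first barrier, any path from the cluster to a leaf has a first edge that is not short, and this edge leaves the block. It ends in $K$ or outside $\Delta$, so the path does not reach $(-L,0]$. Hence the cluster lies in $K$. The expected number of blocks containing such a cluster is at least $\beta$, and Chernoff's bound finishes the proof.
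\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coex}]
Let $E_j=\{|K\cap(-\infty,d_j]|\ge a_j^{1-\varepsilon}\}$. We show that, for large $j$ and all $L\le a_{j-1}$,
\begin{equation}\label{eq:step}
\PP(E_{j-1}\setminus E_j)\le1/a_{j-1}.
\end{equation}
Let $V_0=(-d,d]$. Define intervals $V_1,V_2,\dots,V_G$, each separated from the previous one by a gap of length $a$, for as long as they fit in $[1,n^*]$. The first seven have length $a/2$ and the others have length $\lfloor a/\log R\rfloor$. Then $G=(1-o(1))n^*/a$ and $G\le\log a$. Put $n_g=|K\cap V_g|$. On $E_{j-1}$ we have $\pi n_0\ge(a')^\varepsilon$.

We apply Lemma \ref{lem:growth} to consecutive intervals, and call a step successful if $|K\cap V'|\ge x\beta/2$. In the first seven steps we take $x=1/(16\pi^2)$ and $y=1/4$. Then $\beta=\pi n_g/64$, and success gives $n_{g+1}\ge n_g/(2048\pi)$. Seven successes therefore give $\pi n_7\ge(a')^5$.

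In the remaining steps we take $x,y$ from Lemma \ref{lem:cluster}(b). Now $\ell/a\ge1/(2\log R)\ge(a')^{-2}$, so $\beta\ge\pi n_g/(8(a')^4)$. Success gives
\[
n_{g+1}\ge\frac{R}{192\log R\,\log a'}\,n_g=R^{1-o(1)}n_g,
\]
since $R\ge(a')^{4/5}/32$. If all steps succeed, then
\[
n_G\ge R^{(1-o(1))n^*/a}=a^{1-\varepsilon/2-o(1)}\ge a^{1-\varepsilon},
\]
and $E_j$ occurs. On $E_{j-1}$, as long as the earlier steps have succeeded, $\beta\ge(a')^\varepsilon/64$. By Lemmas \ref{lem:sparse} and \ref{lem:growth},
\[
\PP(E_{j-1}\setminus E_j)\le a^{-\varepsilon/4}+(\log a)\exp\bigl(-(a')^\varepsilon/512\bigr)\le1/a',
\]
which is \eqref{eq:step}.

Finally, take $L=a_i$ with $i$ large. Then $E_i$ always holds, because $K$ contains $L$ leaves. By \eqref{eq:step}, $K$ is finite with probability at most $\sum_{j\ge i}1/a_j\le2/a_i$. If $K$ is infinite, so is one of the finitely many trees rooted in $(-2a_i,-a_i]$. These intervals are disjoint, and the Borel--Cantelli lemma shows that almost surely all but finitely many of them contain the root of an infinite tree.
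\end{proof}

\section{Conclusion}

For aperiodic, spread-out delays with a finite logarithmic moment, a user who prefers recent topics ends up with exactly one lasting interest. This is true even for heavy tails, where the same user is forced infinitely often to pick ever worse topics \cite{two}. Just beyond the logarithmic moment, infinitely many lasting interests become possible.

\subsection{Perspectives and open problems}

We do not know whether Theorem \ref{thm:main} holds for every aperiodic law. The spread-out condition enters only in Section \ref{sec:dense}, where it keeps the edges from concentrating on a sparse set of holes.

The laws of Theorem \ref{thm:coex} are not monotone. The minimal length $a_j$ of an edge of level $j$ gives the inferior topics time to restart. When $(q_n)$ is non-increasing there is no such pause, and it would be interesting to know whether a weaker moment condition then suffices for exclusion.

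\end{document}
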